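# The Number of Drivers per Customer in the A Priori Capacitated Vehicle Routing Problem with Unit Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the a priori capacitated vehicle routing problem of Fernstrøm and Steiner, each of $N$ customers is tied to one driver before it is known which customers are active. A driver makes one trip and serves at most $k$ customers. This can cost almost $k$ times as much as re-optimizing the routes every day. We ask how many drivers a customer must accept for the loss to become small.

Suppose that drivers may choose the order of their stops. For metrics of bounded doubling dimension, and for graphs excluding a fixed minor, we give each customer a fixed list of $O(\log N)$ drivers so that *every* active set can be served within a constant factor of its own optimum. More generally, $\Theta(\log N/\log\rho)$ drivers per customer are necessary in the worst case and sufficient for a factor $\rho$, provided that $\rho$ lies between a large constant and $k/4$, and $k\le N^{1-\varepsilon}$. In general metrics, the best factor attainable with $r$ drivers per customer is $\Theta(\min\{k,\log N/\log r\})$ for $\log^4N\le r\le N$ and $k\le N^{1/8}$. If customers are active independently with known probabilities, two drivers per customer, following fixed routes, achieve expected cost at most $5.5$ times that of re-optimization in any metric.

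*Keywords:* Vehicle Routing Problem, A Priori Optimization, Driver Consistency, Sparse Covers

## 1. Introduction

In the capacitated vehicle routing problem (CVRP) with unit demands, customers are served by trips from a depot, with at most $k$ customers on each trip. Often the set of *active* customers changes from day to day. Solving each day's instance afresh gives the shortest routes, but a customer may then meet a new driver every time.

Fernstrøm and Steiner [9] proposed an a priori CVRP that prevents this. The customers are divided once into subtours of size at most $k$, and each day the inactive ones are skipped. A patient, to take their example, always sees the same nurse. They compare their algorithm with the best plan of this kind. However, even the best such plan can be almost $k$ times as expensive as re-optimization, because on a quiet day many drivers go out for one customer each.

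We therefore ask: *how many different drivers must a customer accept for a fixed plan to compete with re-optimization?*

A *roster* gives each driver a territory, and territories may overlap. Its *degree* is the largest number of territories containing one customer. Each day, a driver makes at most one trip, serving at most $k$ active customers from her territory in an order of her choice. The roster has *stretch* $\rho$ if every active set can be served in this way at no more than $\rho$ times its optimal CVRP cost. It has *stretch $\rho$ on a distribution* of active sets if the same inequality holds between the expected costs. The partitions in [9] are the rosters of degree one.

**Related work.** When all customers are active independently with the same probability, Fernstrøm and Steiner [9] obtain a randomized $5.5$-approximation to the best master tour. They combine tour partitioning [2, 15] with the a priori TSP algorithm of Shmoys and Talwar [20], as improved by Van Ee and Sitters [21]. Earlier a priori strategies [6, 14] fix the order of the customers, but not which customers share a trip.

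A limit on the number of drivers per customer appears in the computational studies of Kovacs et al. [18] and Alvarez et al. [3]. The closest theoretical work is that of Ledvina et al. [19]. They let fixed routes overlap, analyse the asymptotic cost under random demands, and show that the optimality gap decays exponentially with the size of the overlap. We know of no earlier worst-case trade-off between degree and stretch.

The best bounds we can derive directly from known results use universal TSP tours. Cut the active customers, in tour order, into blocks of at most $k$, and give each block to the driver of the smallest dyadic interval of tour positions that contains it. This has degree $O(\log N)$. Its stretch is $O(\log N)$ in doubling and minor-free metrics [10, 17], and $O(\log^2N)$ in general [13]. This approach cannot give constant stretch, since universal tours lose an unbounded factor even in the plane [16]. In general metrics they lose $\Omega(\log N)$ [7, 12].

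**Our results.** The main theorem turns sparse covers, defined in Section 2, into rosters. Its stretch does not depend on the overlap $\sigma$ of the covers or on the number of distance scales.

**Theorem 1.** *If the customers admit $(\beta,\sigma)$-covers, then for every integer $b\ge2$ there is a roster of stretch $O(\beta b)$ and degree $O(\sigma^2\log(2\beta\sigma)(1+\log_bN))$. Given the covers, the roster and each day's trips can be computed in polynomial time.*

In the Euclidean plane and in planar road networks, this gives constant stretch with $O(\log N)$ drivers per customer, without any knowledge of the demand. For $k\le N^{1-\varepsilon}$ the logarithm is necessary. It already appears if the common activation probability of [9] varies from day to day.

**Theorem 2.** *Let $1\le\rho\le k/4$, and place all customers at one location away from the depot. There is a mixture of uniform independent activation distributions on which every roster of stretch $\rho$ has degree at least $\log(N/k)/(8\log(4\rho))$.*

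In general metrics, constant stretch can require polynomially many drivers per customer.

**Theorem 3.** *Let $N$ be sufficiently large, $k\le N^{1/8}$ and $1\le r\le N$. There are a metric and a distribution on which every roster of degree at most $r$ has stretch $\Omega(\min\{k,\log N/\log(2r)\})$. If $r\ge\log^4N$, every metric has a roster of degree at most $r$ and stretch $O(\min\{k,\log N/\log(2r)\})$.*

Under independent activation, a second driver is enough.

**Theorem 4.** *Suppose that customers are active independently with known, possibly different, probabilities. A randomized polynomial-time algorithm finds a roster of degree at most two, with a fixed visiting order for each driver, whose expected cost is at most $5.5$ times that of re-optimization. For degree one, no factor below $k$ is possible.*

The benchmark here is re-optimization, whereas the factor $5.5$ in [9] is relative to the best master tour.

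For Theorem 1 we cut a tour of the active customers into pieces, using shorter pieces where demand is denser. Each piece is charged at one scale only. The difficulty is that every scale can leave many trips underfilled. We pool these leftovers around a few customers that are chosen after the active set is known, which limits their cost to a geometric series.

Several tools are borrowed. Hierarchies of covers and partitions come from [4, 17], and splitting a path among overlapping clusters appears in [5]. Rings around the depot are used in [1], and telescoping ratios of ball sizes in [8]. Theorem 3 uses random walks on expanders, as do [7, 12].

## 2. Problem Description

We are given a set $V$ of $N\ge2$ customers, a depot $s\notin V$, a capacity $k\le N$, and a metric $d$ on $V\cup\{s\}$. Distinct points may be at distance zero. We write $d_v=d(s,v)$, and $B(v,x)$ for the set of customers within distance $x$ of $v$. Logarithms are binary unless a base is shown.

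For $A\subseteq V$, let $OPT(A)$ be the optimal CVRP cost and $TSP(A)$ the length of a shortest tour of $A\cup\{s\}$. We use the standard bounds [15]

$$OPT(A)\ge TSP(A),\qquad OPT(A)\ge\frac2k\sum_{v\in A}d_v. \tag{1}$$

A *roster* is a finite set of drivers, each with a territory $T\subseteq V$. A *dispatch* for $A$ assigns each customer of $A$ to a driver whose territory contains it, with at most $k$ customers per driver. Each driver who receives customers visits them in one trip from and to the depot. (If several trips were allowed, one driver could do everything.)

We require that every $A$ has a dispatch, and write $c(A)$ for the least total length of one. Stretch $\rho$ means that $c(A)\le\rho\,OPT(A)$ for all $A$. Stretch $\rho$ on a distribution means that $E[c(A)]\le\rho\,E[OPT(A)]$.

Two territories of size at most $k/2$ can be merged without increasing the degree or any $c(A)$. Hence a roster of degree $r$ never needs more than $2rN/k+1$ drivers.

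For $\beta,\sigma\ge1$, the customers *admit $(\beta,\sigma)$-covers* if for every $\Delta>0$ there is a family of subsets of $V$, called clusters, such that:

- every cluster has diameter at most $\Delta$;
- every ball $B(v,\Delta/\beta)$ lies in some cluster;
- every customer lies in at most $\sigma$ clusters.

This property passes to subsets. Every metric on $N$ points admits $(4\kappa-2,\,2\kappa N^{1/\kappa})$-covers for every integer $\kappa\ge1$ [4]. Shortest path metrics of $K_h$-minor-free graphs admit $(O(h),O(h^2))$-covers [10]. Metrics of doubling dimension $h$ admit $(4,2^{O(h)})$-covers, given by the balls of radius $\Delta/2$ around a $\Delta/4$-net.

## 3. A Roster with Low Stretch for Every Active Set

In this section we prove Theorem 1. A customer with $d_v=0$ gets a private driver, at no cost. The others are divided into rings $U_j=\{v:2^j\le d_v<2^{j+1}\}$, for $j\in\mathbb Z$, and each ring gets its own drivers.

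Fix a nonempty ring $U=U_j$ and put $D=D_j=2^{j+2}$. Both the diameter of $U$ and the length of a round trip to any of its customers are at most $D$. While we work in this ring, all balls and covers are taken within $U$. For all integers $i$, let

$$\Delta_i=Db^{-i},\qquad \delta_i=\frac{\Delta_i}{2\beta},\qquad L=\lceil\log_bk\rceil,\qquad g=1+\lceil\log_b(8\beta)\rceil .$$

Then $g\ge2$, $\Delta_L\le D/k$ and $4\Delta_{i+g}\le\delta_i$.

**The roster.** For $0\le i\le L$ take a cover of $U$ with $\Delta=\Delta_i$, using the cover $\{U\}$ for $i=0$. Each cluster $K$ defines a *cell of level $i$* and its *weight*:

$$C=\{v\in U:B(v,\delta_i)\subseteq K\},\qquad w(C)=|K|.$$

Empty cells are discarded. The cells of level $L+1$ are the singletons, with weight one. Cells from different clusters or levels count as distinct even if they are equal as sets.

A cell is contained in its cluster. So a cell of level $i$ has diameter at most $\Delta_i$, and each customer lies in at most $\sigma$ cells per level. Moreover,

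$$\text{for } i\le L,\text{ every nonempty } X\subseteq U \text{ of diameter at most }\delta_i\text{ lies in a cell of level } i. \tag{2}$$

Indeed, for $x\in X$ some cluster contains $B(x,2\delta_i)$, and therefore contains $B(v,\delta_i)$ for every $v\in X$.

Let $P$ be a cell of level $i\le L$. Its *feeders* are the cells of level $i+1$ that meet $P$ and, if $i+g\le L$, the cells of level $i+g$ that meet $P$. Let $W(P)$ be their total weight. By Kraft's inequality there is a rooted tree $F_P$, with at most $b$ children per node, whose leaves are the feeders and in which feeder $C$ has depth $\lceil\log_b(W(P)/w(C))\rceil$.

We create one driver for each node of each tree $F_P$. Her territory is the intersection of $P$ with the union of the feeders at or below her node. In particular, the root of $F_U$ has territory $U$.

**The dispatch.** We are given a nonempty $A\subseteq U$ and a path of length $\ell$ through $A$. Put $m=|A|/k$. If $m\le1$, the root of $F_U$ serves $A$ along the path. Otherwise we take three steps.

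*Step 1: cutting the path.* Let $x(v)\in[0,\ell]$ be the position of $v$ along the path. For $0\le i\le L$, a *piece of level $i$* is a nonempty set of the form

$$\{v\in A: a\delta_i\le x(v)<(a+1)\delta_i\},\qquad a\in\mathbb Z.$$

The pieces of level $L+1$ are the singletons of $A$. Since $b$ is an integer, each level refines the previous one. Using (2), choose for every piece a cell of the same level that contains it, called its *home*.

A cell is *heavy* if the pieces that have it as their home contain more than $k$ customers in total. There are at most $m$ heavy cells per level. The cell $U$ of level $0$ is heavy, and no cell of level $L+1$ is.

A piece is *final* if its home is not heavy, but all pieces of smaller level that contain it have heavy homes. The final pieces partition $A$. Let $Q$ be a final piece of level $i+1$ with home $C$, and let $P$ be the home of the piece of level $i$ containing $Q$. Then $P$ is heavy and $Q\subseteq C\cap P$. We place $Q$ on the leaf $C$ of $F_P$.

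*Step 2: choosing anchors.* Go through the heavy cells in order of decreasing level, and select each one that is disjoint from all cells selected so far. Choose one customer in each selected cell, and call it an *anchor*. Each selected cell contains more than $k$ active customers, so there are at most $m$ anchors. A heavy cell of level $i$ meets a selected cell of level at least $i$, and so lies in $B(z,2\Delta_i)$ for some anchor $z$.

For each anchor $z$ and each $0\le i\le L-g$, choose a cell $H_i(z)$ of level $i$ containing $B(z,2\Delta_{i+g})$. It exists by (2), as $4\Delta_{i+g}\le\delta_i$. Call a cell *open* if it is heavy or is one of the $H_i(z)$. There are at most $2m$ open cells per level.

Since $z\in H_i(z)$, every open cell $P$ of level $i$ lies in $B(z,2\Delta_i)$ for some anchor $z$. If $i\ge g$, fix such a $z$ and call $H_{i-g}(z)$ the *successor* of $P$. The successor is open, contains $P$, and has $P$ as a feeder.

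*Step 3: forming trips.* Process the open cells $P$ in order of decreasing level, and each tree $F_P$ from the leaves upwards. A leaf holds the customers placed on it, and an inner node holds those passed up by its children. If a node holds more than $k/b$ customers, its driver serves them all. Otherwise it passes them up.

The set passed up by the root is the *remainder* of $P$. If $P$ has a successor $P'$, we place the remainder on the leaf $P$ of $F_{P'}$. Otherwise it is served by the driver at the root of $F_P$, who is still free whenever the remainder is nonempty. Each driver finds her trip by doubling a minimum spanning tree of her customers and adding a round trip from the depot.

We first bound the degree, then the cost within one ring, and finally the sum over all rings. The weights were chosen so that the depths in the trees telescope.

**Lemma 3.1.** *The roster has degree $O(\sigma^2\log(2\beta\sigma)(1+\log_bN))$.*

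*Proof.* Fix $v\in U$ and put $n_i=|B(v,\Delta_i)|$, a nonincreasing sequence in $[1,N]$. A driver in $F_P$ has $v$ in her territory only if $v\in P$ and her node lies on the path from the root to a feeder $C$ containing $v$. For each level $i$ of $P$ there are at most $2\sigma^2$ such pairs $(P,C)$. Each pair accounts for at most $2+\log_b(W(P)/w(C))$ drivers.

If $i=L$, then $W(P)/w(C)\le N$. Now let $i<L$. The clusters of the feeders of $P$ all lie in $B(v,2\Delta_i)\subseteq B(v,\Delta_{i-1})$, and each customer lies in at most $2\sigma$ of them. Thus $W(P)\le2\sigma n_{i-1}$. Since $v\in C$, the cluster of $C$ contains $B(v,\delta_{i+g})$, and so $w(C)\ge n_{i+2g}$. By telescoping,

$$\sum_{i=0}^{L-1}\log_b\frac{n_{i-1}}{n_{i+2g}}\le(2g+1)\log_bN .$$

The number of territories containing $v$ is therefore at most

$$2\sigma^2\big((L+1)(2+\log_b(2\sigma))+(2g+2)\log_bN\big).$$

The lemma follows from $L\le1+\log_bN$ and $g=O(\log(2\beta))$. □

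The next lemma shows that the path is paid for only once, although there are many levels.

**Lemma 3.2.** *The dispatch is valid, and its cost is at most $(4\beta b+2)\ell+(b+2g+12)D\lceil|A|/k\rceil$.*

*Proof.* If $m\le1$, the cost is at most $\ell+D$. Assume that $m>1$, and let $P$ be an open cell of level $i$.

Everything placed on a leaf $C$ of $F_P$ lies in $C\cap P$, and hence in the territory of every node from that leaf to the root. If $C$ has level $i+1$, the leaf receives only final pieces with home $C$. These contain at most $k$ customers in total, as the home of a final piece is not heavy. If $C$ has level $i+g$, the leaf receives only the remainder of $C$, which has at most $k/b$ customers. An inner node receives at most $b$ sets of size at most $k/b$. Thus no node holds more than $k$ customers, and the dispatch is valid.

At most $bm$ trips serve more than $k/b$ customers. Every other trip serves the remainder of an open cell of level less than $g$. So there are at most $(b+2g)m$ trips.

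Write $\operatorname{mst}(X)$ for the length of a minimum spanning tree of $X$. Each set served in $F_P$, and the remainder of $P$, is a union of sets $X_1,\dots,X_t$ that were placed on $F_P$ as final pieces or as nonempty remainders. Since $P$ has diameter at most $\Delta_i$,

$$\operatorname{mst}(X_1\cup\dots\cup X_t)\le\sum_{a=1}^t\big(\operatorname{mst}(X_a)+\Delta_i\big).$$

Sum this inequality over all served sets and all remainders sent to a successor. The spanning tree of each such remainder occurs once on each side and cancels. The trees of level $i$ receive at most $2m$ remainders altogether. Hence

$$\sum_{X\text{ served}}\operatorname{mst}(X)\le\sum_{Q\text{ final}}\operatorname{mst}(Q)+\sum_{Q\text{ final}}\Delta_{\operatorname{level}(Q)-1}+\sum_{i\ge0}2m\Delta_i. \tag{3}$$

The first sum on the right is at most $\ell$, because the final pieces are disjoint subpaths. The third is at most $4mD$.

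In the second sum, the pieces of level $L+1$ contribute at most $|A|\Delta_L\le mD$. A final piece of level $i\le L$ contributes $\Delta_{i-1}=2\beta b\,\delta_i$, which is $2\beta b$ times the length of its defining interval. These intervals lie in $[0,\ell+\delta_1]$. They are pairwise disjoint: two that met would be nested, and so would their pieces. Their total contribution is thus at most $2\beta b(\ell+\delta_1)=2\beta b\ell+D$.

It follows that (3) is at most $(2\beta b+1)\ell+6mD$. The trip serving $X$ costs at most $2\operatorname{mst}(X)+D$. Together with the bound on the number of trips, this proves the lemma. □

Treating the rings separately loses only a constant factor.

**Lemma 3.3.** *Let $A\subseteq V$, and let $\tau$ be a tour of $A\cup\{s\}$ of length $|\tau|$. Let $\ell_j$ be the length of the path that visits $A_j=A\cap U_j$ in the order of $\tau$. Then*

$$\sum_j\ell_j\le24|\tau|\qquad\text{and}\qquad\sum_jD_j\lceil|A_j|/k\rceil\le6\,OPT(A).$$

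*Proof.* Parametrize $\tau$ by length, starting at $s$. Let $h(t)$ be the distance to the depot, interpolated linearly along each edge. The function $h$ is $1$-Lipschitz.

Let $u,v$ be consecutive customers of $A_j$, visited at times $t_u\le t_v$. Let $I$ be the half-open interval that starts at $t_u$ and has length $\min\{t_v-t_u,2^{j-1}\}$. Then

$$d(u,v)\le\min\{t_v-t_u,2^{j+2}\}\le8|I|,$$

and $2^{j-1}\le h<2^{j+2}$ on $I$. The intervals for one $j$ are disjoint, and each time $t$ can be covered for at most three values of $j$. This gives the first bound.

For the second, use $D_j\le4d_v$ for $v\in U_j$, sum a geometric series, and apply (1):

$$\sum_jD_j\lceil|A_j|/k\rceil\le\frac4k\sum_{v\in A}d_v+8\max_{v\in A}d_v\le2\,OPT(A)+4\,OPT(A).\qquad\square$$

The three lemmas give the main result.

**Theorem 1.** *If the customers admit $(\beta,\sigma)$-covers, then for every integer $b\ge2$ there is a roster of stretch $O(\beta b)$ and degree $O(\sigma^2\log(2\beta\sigma)(1+\log_bN))$. Given the covers, the roster and each day's trips can be computed in polynomial time.*

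*Proof.* Lemma 3.1 bounds the degree. Given $A$, compute a tour $\tau$ of length at most $2\,TSP(A)$, and dispatch each ring using the path induced by $\tau$. By Lemmas 3.2 and 3.3, the cost is at most

$$\big(48(4\beta b+2)+6(b+2g+12)\big)OPT(A)=O(\beta b)\,OPT(A).$$

There are at most $N$ nonempty rings, each with $O(\log N)$ levels, and every step takes polynomial time. □

**Corollary 3.4.** *Fix a bound on the doubling dimension, or an excluded minor. There is a constant $\rho_0$ such that, for every $\rho\ge\rho_0$, every instance has a roster of stretch $\rho$ and degree $O(1+\log N/\log\rho)$.*

*Proof.* Here $\beta$ and $\sigma$ are constants. Apply Theorem 1 with $b=\lfloor\eta\rho\rfloor$ for a sufficiently small constant $\eta>0$. □

## 4. A Lower Bound for Customers at One Location

We now show that Corollary 3.4 is tight for $\rho\le k/4$ and $k\le N^{1-\varepsilon}$, with $\varepsilon>0$ fixed. A territory of a given size is useful only in a narrow range of activation probabilities. Below that range its driver is nearly empty, and above it she can serve only a small share of its active customers.

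**Theorem 2.** *Let $1\le\rho\le k/4$, and place all customers at one location away from the depot. There is a mixture of uniform independent activation distributions on which every roster of stretch $\rho$ has degree at least $\log(N/k)/(8\log(4\rho))$.*

*Proof.* Scale the metric so that every trip costs one. Put

$$\theta=\frac{k}{4\rho}\ge1,\qquad J=1+\lfloor\log_{4\rho}(N/k)\rfloor,\qquad p_j=(4\rho)^{-j}\quad(0\le j<J).$$

The mixture picks $j$ with probability proportional to $1/p_j$, and then activates each customer independently with probability $p_j$. Write $E_j$ for the expectation given $j$. Since $p_j\ge k/N$, we have $E_j[OPT(A)]\le p_jN/k+1\le2p_jN/k$. A roster of degree $r$ and stretch $\rho$ on the mixture therefore satisfies

$$\theta\sum_j\frac{E_j[c(A)]}{p_j}\le\theta\rho\,\frac{2JN}k=\frac{JN}2. \tag{4}$$

Let $f(x)=(\min\{x,k\}-\theta)^+$. A driver with territory $T$ who makes a trip serves at most $\theta+f(|A\cap T|)$ customers. Summing over the drivers gives

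$$|A|\le\theta\,c(A)+\sum_Tf(|A\cap T|). \tag{5}$$

As $\theta\ge1$, every integer $x\ge0$ satisfies $f(x)\le\min\{x,\,k,\,x(x-1)/\theta\}$. For a nonempty territory $T$ and $\mu_j=p_j|T|$, this gives $E_j[f(|A\cap T|)]\le\min\{\mu_j,k,\mu_j^2/\theta\}$. Hence

$$\sum_j\frac{E_j[f(|A\cap T|)]}{p_j}\le|T|\sum_j\min\Big\{1,\frac k{\mu_j},\frac{\mu_j}\theta\Big\}\le4|T|. \tag{6}$$

For the last inequality, note that consecutive $\mu_j$ differ by the factor $k/\theta\ge4$. The terms with $\mu_j\ge k$ sum to at most $4/3$, as do those with $\mu_j\le\theta$, and at most one term remains.

Apply $E_j$ to (5), divide by $p_j$, and sum over $j$. By (4), (6) and $\sum_T|T|\le rN$, we obtain $JN\le JN/2+4rN$. Thus $r\ge J/8$. □

## 5. Matching Bounds for General Metrics

Let $N$ be sufficiently large, and let $k,r\le N^{1/8}$. By Friedman's theorem [11] there is a $16$-regular multigraph $G$ on $V$ whose nontrivial adjacency eigenvalues have absolute value at most $8$, since $8>2\sqrt{15}$. Let $X_0,X_1,\dots$ be a random walk on $G$ with a uniform start. Expanding the indicator vector of $T\subseteq V$ in eigenvectors gives

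$$P(X_0\in T,\ X_t\in T)\le\frac{|T|}N\Big(\frac{|T|}N+2^{-t}\Big). \tag{7}$$

Put $q=\lceil\log(128r)\rceil$ and $m=256kr^2$. Define a metric by

$$d(u,v)=\min\{\operatorname{dist}_G(u,v),\,kq\},\qquad d_v=kq.$$

To draw $A$, take $m$ independent random walks with uniform starts. Let $x_{a,i}$ be the position of walk $a$ at time $iq$, for $1\le i\le k$, and let $A$ be the set of all these *samples*. One trip per walk shows that

$$OPT(A)\le3mkq. \tag{8}$$

Few drivers can have large territories, and the remaining drivers are rarely able to follow a walk.

**Lemma 5.1.** *Every roster of degree at most $r$ satisfies $E[c(A)]\ge\frac{mk}2\min\{\frac{\log N}{16},\,kq\}$.*

*Proof.* Call a set *small* if it has at most $N/(32kr)$ customers. At most $32kr^2=m/8$ drivers have territories that are not small, and together they serve at most $mk/8$ customers. Let $\mathcal S$ consist of the small territories and all singletons. For large $N$ all members of $\mathcal S$ are small, and $\sum_{T\in\mathcal S}|T|\le2rN$.

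Call an index $(a,i)$ *isolated* if both of the following hold:

1. no member of $\mathcal S$ contains both $x_{a,i}$ and some $x_{a,j}$ with $j\ne i$;
2. every sample of every other walk is at distance more than $(\log N)/16$ from $x_{a,i}$ in $G$.

By (7), the first condition fails with probability at most

$$\sum_{j\ne i}2r\Big(\frac1{32kr}+2^{-q|i-j|}\Big)\le\frac1{16}+8r\,2^{-q}\le\frac18.$$

A ball of radius $(\log N)/16$ in $G$ has at most $16N^{1/4}$ vertices, and $mk\le256N^{1/2}$. So the second condition fails with probability at most $4096N^{-1/4}\le1/8$. The expected number of isolated indices is thus at least $3mk/4$.

Isolated indices give distinct customers, by the second condition and because $\mathcal S$ contains the singletons. In any dispatch, all but at most $mk/8$ of these customers are served by drivers with small territories. After such a customer, the next stop is the depot or a sample of another walk. It is therefore at distance at least $\min\{(\log N)/16,kq\}$. Summing over these customers proves the lemma. □

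Theorem 1 supplies the matching upper bound.

**Theorem 3.** *Let $N$ be sufficiently large, $k\le N^{1/8}$ and $1\le r\le N$. There are a metric and a distribution on which every roster of degree at most $r$ has stretch $\Omega(\min\{k,\log N/\log(2r)\})$. If $r\ge\log^4N$, every metric has a roster of degree at most $r$ and stretch $O(\min\{k,\log N/\log(2r)\})$.*

*Proof.* For $r\le N^{1/8}$, Lemma 5.1 and (8) show that the stretch is at least $\frac16\min\{k,(\log N)/(16q)\}$, where $q=O(\log(2r))$. For larger $r$ the claimed lower bound is a constant, and holds trivially.

Now let $r\ge\log^4N$. Private drivers give stretch $k$ by (1). For the other bound, take the covers of [4] with $\kappa=\lceil16\log N/\log r\rceil$. Since $\log N\le r^{1/4}$ and $N^{1/\kappa}\le r^{1/16}$, they have $\beta=O(\log N/\log r)$ and $\sigma=O(r^{5/16})$. Theorem 1 with $b=2$ gives stretch $O(\log N/\log r)$ and degree $O(r^{7/8}\log r)$. The latter is at most $r$ for large $N$. □

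## 6. Two Drivers per Customer under Independent Activation

Let each customer $v$ be active independently with probability $p_v$. For $k=1$ private drivers are optimal, so assume $k\ge2$.

We start from a tour $\tau=(s,v_1,\dots,v_N,s)$, and write $\tau(A)$ for its length after shortcutting to $A\cup\{s\}$. Like [2, 9], we cut the tour with a variable offset, but we measure the segments by expected demand. Put $p_i=p_{v_i}$, $y_i=\sum_{h<i}p_h$ and $\mu=2k/3$. Cut the real line at the points $\xi+\mu\mathbb Z$, where $\xi$ is uniform in $[0,\mu)$. The customers whose positions $y_i$ lie between two consecutive cuts form a *segment*.

Each segment is the territory of a *primary* driver. The territories of the *reserve* drivers form an arbitrary partition of $V$ into sets of size at most $k$. All drivers follow the order of $\tau$. Each day, a primary driver serves the first $k$ active customers of her segment, or all of them if there are fewer. Any further active customers go to their reserve drivers. This is a valid dispatch for every $A$.

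**Lemma 6.1.** *The expected cost of this dispatch, over $\xi$ and $A$, is at most $E[\tau(A)]+2E[OPT(A)]$.*

*Proof.* Say that an active customer *opens* if it is the first active customer of its segment but not of $\tau$. Say that it *overflows* if it goes to its reserve driver. Inserting a visit to the depot just before $v$ costs at most $2d_v$, and so does serving $v$ by a round trip. By the triangle inequality, the cost is therefore at most $\tau(A)$ plus $2d_v$ for every $v$ that opens or overflows.

Condition on $v_i$ being active. The last cut before $y_i$ is uniform in the window $(y_i-\mu,y_i)$. If it falls in $I_h=(y_h,y_{h+1})$, the predecessors of $v_i$ in its segment are $v_{h+1},\dots,v_{i-1}$. If it falls below zero, $v_i$ cannot open. Thus $v_i$ opens with probability at most

$$\sum_{h<i}\frac{p_h}\mu\prod_{h<j<i}(1-p_j)=\frac1\mu\Big(1-\prod_{h<i}(1-p_h)\Big)\le\frac1\mu .$$

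To bound the probability of overflow, imagine additional, always active customers before $v_1$, so that the intervals $I_h$ cover the window up to endpoints. This can only increase that probability. For $h<i$, let $q_h$ be the length of the part of $I_h$ inside the window. Then $\sum_hq_h=\mu$, and if $q_h>0$ then $q_j=p_j$ for all $h<j<i$.

Let $Z_h$ be independent Bernoulli variables with means $q_h$, and let $Z=\sum_hZ_h$. The probability of overflow is at most

$$\sum_{h<i}\frac{q_h}\mu P\Big(\sum_{h<j<i}Z_j\ge k\Big)=\frac1\mu E\Big[\sum_{h<i}Z_h\,\mathbb 1\Big(\sum_{h<j<i}Z_j\ge k\Big)\Big]=\frac{E[(Z-k)^+]}\mu\le\frac1{3\mu}.$$

The last inequality is proved in Appendix A. The expected cost beyond $\tau(A)$ is thus at most

$$\frac4{3\mu}\sum_v2p_vd_v=\frac4k\sum_vp_vd_v\le2E[OPT(A)],$$

by (1). □

The next lemma is the analysis of Shmoys and Talwar [20], with the improvement in [21]. We recall the proof because we need the comparison with re-optimization.

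**Lemma 6.2.** *A randomized polynomial-time algorithm finds a tour $\tau$ with $E[\tau(A)]\le3.5\,E[TSP(A)]$.*

*Proof.* Draw an independent copy $S$ of $A$, and compute a $3/2$-approximate tour of $S\cup\{s\}$. Attach each other customer by a round trip from its nearest point in $S\cup\{s\}$, and shortcut to obtain $\tau$. Let $e_v(X)$ be the distance from $v$ to $(X\cup\{s\})\setminus\{v\}$. Then

$$\tau(A)\le1.5\,TSP(S)+2\sum_{v\in A}e_v(S).$$

Since $e_v(A)$ does not depend on whether $v\in A$, independence gives

$$E\Big[\sum_{v\in A}e_v(S)\Big]=\sum_vp_vE[e_v(A)]=E\Big[\sum_{v\in A}e_v(A)\Big]\le E[TSP(A)].$$

The last step holds because an optimal tour leaves each $v\in A$ by an edge of length at least $e_v(A)$. □

**Theorem 4.** *Suppose that customers are active independently with known, possibly different, probabilities. A randomized polynomial-time algorithm finds a roster of degree at most two, with a fixed visiting order for each driver, whose expected cost is at most $5.5$ times that of re-optimization. For degree one, no factor below $k$ is possible.*

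*Proof.* The first claim follows from Lemmas 6.1 and 6.2 and (1).

For the second, place all customers at one location at distance $1/2$ from the depot, and activate each with probability $p=N^{-1/2}$. A roster of degree one must serve $A=V$, so its territories partition $V$ into sets of size at most $k$. A driver with territory $T$ makes a trip with probability at least $|T|p(1-p)^k$. Hence $E[c(A)]\ge Np(1-p)^k$, while $E[OPT(A)]\le Np/k+1$. For fixed $k$, the ratio of these bounds tends to $k$ as $N\to\infty$. □

## 7. Conclusion

We have bounded the number of drivers that a customer must accept for a fixed plan to stay within a constant factor of re-optimization. Under independent activation with known probabilities, two drivers suffice. For arbitrary active sets, with drivers free to order their stops, the worst-case number is $\Theta(\log N)$ in doubling and minor-free metrics, when the factor is a sufficiently large constant $\rho$ and $4\rho\le k\le N^{1-\varepsilon}$. In general metrics it can be polynomial in $N$.

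We have not optimized the constants in Theorem 1, which are large. Our bounds need not match when $k$ is close to $N$, or, in general metrics, when the degree is below $\log^4N$. We also do not know whether polylogarithmic degree allows stretch $1+\varepsilon$ in the plane, or constant stretch with a fixed visiting order for each driver.

## Appendix A. Proof that $E[(Z-k)^+]\le1/3$

Let $k\ge2$, and let $Z$ be a sum of independent Bernoulli variables with total mean $\mu=2k/3$.

A convex function $\varphi$ satisfies $\varphi(y)\ge\varphi(0)+y(\varphi(1)-\varphi(0))$ for all integers $y\ge0$, with equality at $0$ and $1$. So replacing a Bernoulli variable by a Poisson variable of the same mean cannot decrease the expectation of $\varphi$. Replacing the summands one at a time gives $E[(Z-k)^+]\le E[(Y-k)^+]$, where $Y$ is Poisson with mean $\mu$. Next,

$$\begin{aligned}E[(Y-k)^+]&=\mu P(Y=k)-(k-\mu)P(Y\ge k+1)\\&\le\mu P(Y=k)\Big(1-\frac{k-\mu}{k+1}\Big)\le\frac79\,\mu P(Y=k).\end{aligned}$$

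Put $a=\ln(3/2)-1/3>0.072$. The bound $k!\ge\sqrt{2\pi k}\,(k/e)^k$ gives $P(Y=k)\le e^{-ak}/\sqrt{2\pi k}$. The maximum of $\sqrt x\,e^{-ax}$ over $x>0$ is $1/\sqrt{2ea}$. Therefore

$$E[(Y-k)^+]\le\frac{14}{27\sqrt{4\pi ea}}<\frac13,$$

because $4\pi ea>2.45>(14/9)^2$. □
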